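\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[shortlabels]{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}[lemma]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\arccosh}{arccosh}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[The leading eigenvalue in the spawning model]{Upper and lower
bounds on the cost of an isolated leading eigenvalue in the spawning
model of FCIQMC}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how many spawning steps of full configuration interaction
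quantum Monte Carlo (FCIQMC) are needed to compute a leading eigenvalue,
if the steps may be combined in any way. Fix $0<\mu<\lambda<L$. Let $A$
be real symmetric with $\norm{A}_1\le L$, with one eigenvalue at least
$\lambda$ and all others in $[-\mu,\mu]$. A known basis vector has
overlap at least $\gamma$ with the leading eigenvector. A spawn from $j$
returns $i$ and the sign of $A_{ij}$ with probability $\abs{A_{ij}}/L$.
Put $\alpha=\log(L/\mu)/\log(\lambda/\mu)$. Up to logarithms, the
analysis of inexact power iteration by Lu and Wang gives the cost
$(\gamma^2\eps)^{-2\alpha}$ for a projected energy with error $\eps$. We
show that for $\alpha\ge2$ the eigenvalue can be computed with
$(\gamma^2\eps)^{-\alpha/2}+\eps^{-2}$ spawns, again up to logarithms,
whatever the dimension, signs and sparsity of $A$. Up to arbitrarily
small losses in the exponents, a rational filter replaces $\alpha$ by
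$\max\{2,\alpha_+\}$, while for small $\gamma$ and $\eps$ every algorithm
that sees only spawns needs $(\gamma^2\eps)^{-\alpha_-/2}+\eps^{-2}$ of
them in the worst case. The exponents $\alpha_\pm$ are explicit. Their
ratio is always below $1.111$ and tends to $1$ as $L/\mu\to\infty$.
\end{abstract}

\maketitle

\section{Introduction}

Full configuration interaction quantum Monte Carlo (FCIQMC) \cite{BTA}
and fast randomized iteration \cite{LimWeare} compute ground state
energies of Hamiltonians that are far too large for a single vector to
be stored. In terms of linear algebra, they look for the largest
eigenvalue $\lambda_1$ of a real symmetric matrix
$A\in\mathbb{R}^{N\times N}$, typically $A=I-\delta H$. FCIQMC accesses
the matrix through one cheap operation, the \emph{spawn}: a particle at
location $j$ creates a signed child at a random location in column $j$.
We take the probability of location $i$ to be $\abs{A_{ij}}/L$ for some
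$L\ge\norm{A}_1$, in the spirit of heat-bath sampling \cite{HCU}.

Lu and Wang \cite{LW} analyzed these methods as inexact power
iterations. Suppose that $\lambda_1\ge\lambda$, that the other
eigenvalues lie in $[-\mu,\mu]$ with $0<\mu<\lambda<L$, and that the
leading unit eigenvector $u_1$ satisfies $\abs{u_1^\top e_1}\ge\gamma$.
The basis vector $e_1$ plays the role of the Hartree--Fock determinant.
Throughout the paper $\mu,\lambda,L$ are fixed, and we study the
dependence of the cost on the overlap and the accuracy. Put
\begin{equation}\label{eq:alpha}
  \alpha=\frac{\log(L/\mu)}{\log(\lambda/\mu)} .
\end{equation}
To bring the iterate within an angle $\vartheta$ of $u_1$, Theorem~1 of
\cite{LW} asks for $(\gamma\vartheta)^{-2\alpha}$ particles, up to a
logarithm. The exponent comes from the $1$-norm of the iterate growing
faster than its $2$-norm, which is how the sign problem \cite{SBF}
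enters the analysis. The projected energy has error
$O(\vartheta/\gamma)$, so the resulting cost of an error $\eps$ is
$(\gamma^2\eps)^{-2\alpha}$. If the Rayleigh quotient can be evaluated
exactly, then $\vartheta=\sqrt\eps$ is enough and
$(\gamma^2\eps)^{-\alpha}$ particles suffice.

In their experiments, Lu and Wang noticed that the angle is a poor
predictor of the error in the energy. This suggests the question studied
here: \emph{how many spawns does the eigenvalue itself require?} We
prove three results under the hypotheses above.
\begin{enumerate}[(i)]
\item If $\alpha\ge2$, then $(\gamma^2\eps)^{-\alpha/2}+\eps^{-2}$
spawns suffice, up to logarithms (Theorem~\ref{thm:main}). For
$\alpha\ge4$ this is the fourth root of the bound for the projected
energy and the square root of the bound for the Rayleigh quotient.
\item A rational filter replaces $\alpha$ by $\max\{2,\alpha_+\}$, up to
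an arbitrarily small loss in the exponents (Theorem~\ref{thm:filter}).
Here $\alpha_+\le\alpha$ is a ratio of two elliptic integrals.
\item For small $\gamma$ and $\eps$, every algorithm that sees only
spawns needs $(\gamma^2\eps)^{-\alpha_-/2}+\eps^{-2}$ of them on some
matrix, up to the same kind of loss (Theorem~\ref{thm:lower}). Here
$\alpha_-=\arccosh(L/\mu)/\arccosh(\lambda/\mu)$.
\end{enumerate}
We always have $\alpha_-\le\alpha_+<1.111\,\alpha_-$. It also follows
from (iii) that the exponent $\alpha/2$ in (i) cannot be replaced by a
smaller function of $\alpha$.

Several dimension-independent guarantees have appeared since \cite{LW}.
Weare and Webber \cite{WW} analyze random sparsification for linear
systems under $1$-norm contractivity conditions. Haj{\l}asz, Musco,
Weare and Webber \cite{HMWW} prove convergence of the truncated power
method for general Hermitian matrices; see also \cite{CWZ}. The method
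of \cite{HMWW} reads whole columns, and their theorem keeps at least as
many entries as are needed to approximate $u_1$ with squared error of
order $\eps$. It returns an eigenvector, and it is preferable when $u_1$
is very compressible. In our class, however, such an approximation may
need $(\gamma^2\eps)^{-\alpha_-+o(1)}$ entries
(Theorem~\ref{thm:lower}b). So when $\alpha_->2$, our worst-case cost is
polynomially smaller than that of any method that stores such a vector.
For entries and traces of a polynomial of degree $d$ in $A$, the random
walk estimators in \cite{MS,EHL} pay a factor $\norm{A}_1^{2d}$, and
\cite{MS} proves exponential lower bounds for sparse matrices.

Our algorithm stops the power iteration early and adds a stochastic
correction that is quadratic in the residual. Corrections of this type,
and the use of two independent replicas, are familiar from
semistochastic perturbation theory \cite{SHJAU,BTS}. Sampling towards a
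stored vector is the idea of bidirectional estimators \cite{LBG}. The
main new ingredient is an estimator of $(A^kx)^\top(A^ky)$ whose cost
grows like $L^{2k}$, whereas path sampling pays $L^{4k}$. Other sources
are credited where they are used.

Section~\ref{sec:general} analyzes the algorithm under assumptions on
two subroutines. Section~\ref{sec:algorithms} constructs these
subroutines and the filter. Section~\ref{sec:lower} proves the lower
bound and compares the exponents.

\section{General convergence analysis of the corrected iteration}
\label{sec:general}

It is convenient to allow a slightly more general form of spawning. A
\emph{spawning rule of weight $\beta$} for a symmetric matrix $B$ is a
random procedure that takes an index $j$ and returns
$Y(j)\in\{0,\pm e_1,\dots,\pm e_N\}$, such that
\begin{equation}\label{eq:rule}
  \beta\,\EE Y(j)=Be_j,
  \qquad
  P_{ij}:=\PP\bigl(Y(j)\in\{e_i,-e_i\}\bigr)\ \text{ is symmetric in }i,j.
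\end{equation}
Each call uses fresh randomness. The rows and columns of $P$ sum to at
most $1$, and $\norm{B}_2\le\norm{B}_1\le\beta$. The \emph{standard
rule} returns $\sgn(B_{ij})e_i$ with probability $\abs{B_{ij}}/\beta$,
and $0$ with the remaining probability. Given a rule of weight $L$ for
$A$, we obtain a rule of weight $L^k$ for $A^k$ by following $k$
successive spawns and multiplying the signs. Its matrix of
probabilities is $P^k$.

\begin{assumption}\label{as:matrix}
The numbers $0<\mu<\lambda<L$ and $0<\gamma\le1$ are known. The real
symmetric matrix $A$ is given by a spawning rule of weight $L$, and
\[
  \lambda_1\ge\lambda,\qquad \abs{\lambda_i}\le\mu\quad(i\ge2),\qquad
  \abs{u_1^\top e_1}\ge\gamma .
\]
\end{assumption}

We use two randomized subroutines. Both apply to any symmetric $B$ with
a rule of weight $\beta\ge1$, and both take vectors stored in sparse
format.

\begin{assumption}[Inexact product]\label{as:product}
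The vector $F_m(B,v)=Bv+\xi$ is computed with at most $m$ calls to the
rule. It has at most $m$ nonzero entries and satisfies
\begin{enumerate}[a)]
\item $\EE\xi=0$;
\item $\EE\norm{\xi}_2^2\le2\beta^2\norm{v}_1^2/m$;
\item $\EE\norm{F_m(B,v)}_1^2\le(1+1/m)\beta^2\norm{v}_1^2$;
\item $\EE(f^\top\xi)^2\le2\beta^2\norm{f}_2^2\norm{v}_2^2/m$ for every
fixed $f\in\mathbb{R}^N$.
\end{enumerate}
\end{assumption}

\begin{assumption}[Inexact inner product]\label{as:inner}
For $m\ge2\beta^2$, the number $Z_m(B,x,y)$ is computed with at most $2m$
calls to the rule. For each $\eta\in(0,1)$, with probability at least
$1-2\eta$,
\begin{equation}\label{eq:inner}
  \abs{Z_m(B,x,y)-(Bx)^\top(By)}
  \le4\beta\sqrt{\frac{1+\log_2\beta}{\eta^3m}}\,
  \bigl(\norm{x}_2^2+\norm{y}_2^2+\norm{Bx}_2^2+\norm{By}_2^2\bigr).
\end{equation}
\end{assumption}

Section~\ref{sec:algorithms} constructs subroutines with these
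properties, so Assumptions~\ref{as:product} and \ref{as:inner} place no
restriction on $A$. Conditions a)--c) are those of
\cite[Assumption~2]{LW}, with a second moment in c). Condition d) says
that the error in any one direction is small even when $v$ is not
sparse. The point of \eqref{eq:inner} is the factor $\beta$, where
direct sampling of $x^\top B^2y$ would give $\beta^2$.

From now on we rescale so that $\mu=1$ in all algorithms and proofs. In
this section, $C$ denotes constants that depend only on $L$ and
$\lambda$. We write $v^\perp$ for the component of $v$ orthogonal to
$u_1$. For $\eps\in(0,1)$ set
\begin{equation}\label{eq:parameters}
  a=\max\{2,\alpha\},\quad
  M=(\gamma^2\eps)^{-a/2}+\eps^{-2},\quad
  s=\Bigl\lfloor\frac{\log M}{2\log L}\Bigr\rfloor,\quad
  m=\lceil C_0M\log^6M\rceil .
\end{equation}
Note that $L\le\lambda^a$ and $M\ge2$. The constants $C_1,c_0,C_2,C_0$
below depend only on $L$ and $\lambda$ and are fixed in this order. In
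the two lemmas, $C$ does not depend on $C_0$.

The algorithm rests on a telescoping identity. For a vector $w$, a shift
$\sigma>0$ and the residual $r=(A^2-\sigma^2)w$,
\begin{equation}\label{eq:telescope}
  \Phi:=w^\top(A^2-\sigma^2)(A/\sigma)^{2T}w
  =w^\top r+\sum_{k=0}^{T-1}\sigma^{-2k-2}\norm{A^kr}_2^2 .
\end{equation}
For large $T$ the left side tells us whether $\lambda_1$ exceeds
$\sigma$. The right side can be estimated without forming $A^Tw$.

\begin{algo}[Corrected inexact power iteration]\label{alg:main}\
\begin{enumerate}[1.]
\item Set $v_0=e_1$ and $v_{t+1}=F_m(A,v_t)$ for $0\le t<s$. Put $w=v_s$
and $\tau=M^{-1/a}+M^{-1/2}\norm{w}_2^2$.
\item The \emph{test at $\sigma\in[\lambda,L]$} is as follows. Let $T$
be the least positive integer with $\sigma^{2T}\ge C_2M^{1/a}$. Draw two
independent copies $\hat r,\hat r'$ of $F_m(A^2,w)-\sigma^2w$, and
compute
\[
  \hat\Phi=w^\top\hat r
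  +\sum_{k=0}^{T-1}\sigma^{-2k-2}Z_m(A^k,\hat r,\hat r').
\]
Answer ``yes'' if $\hat\Phi>c_0\tau$ and ``no'' otherwise.
\item Bisect $[\lambda,L]$ a total of $\lceil\log_2(L/\eps)\rceil$ times.
At each midpoint run $\lceil C_0\log M\rceil$ independent tests. Keep the
upper half if the majority is ``yes'', and the lower half otherwise.
Return the upper endpoint $\hat\lambda$ of the last interval.
\end{enumerate}
\end{algo}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{as:matrix} hold and let $\eps\in(0,1)$. With
subroutines satisfying Assumptions~\ref{as:product} and \ref{as:inner},
Algorithm~\ref{alg:main} achieves
$\abs{\hat\lambda-\lambda_1}\le\eps\mu$ with probability at least $2/3$.
It uses at most
\[
  CM\log^{10}M\ \text{ spawns},\qquad
  M=(\gamma^2\eps)^{-\max\{1,\alpha/2\}}+\eps^{-2},
\]
where $C$ depends only on $L/\mu$ and $\lambda/\mu$.
\end{theorem}

The median of independent runs makes the failure probability
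exponentially small in the number of runs. Apart from spawning, the
algorithm only builds, samples from and looks up entries in vectors
with $O(m)$ nonzero entries. We prove one lemma for each of the first
two steps before proving the theorem.

\begin{lemma}\label{lem:trial}
There is $C_1\ge1$ such that, if $C_0$ is large enough, then with
probability at least $9/10$
\begin{equation}\label{eq:trial}
  \norm{w}_1^2\le C_1M,\qquad \norm{w^\perp}_2^2\le C_1,\qquad
  \omega^2:=(u_1^\top w)^2\ge\frac{\gamma^2M^{1/a}}{4\lambda^2}.
\end{equation}
On this event $c_0\tau\le\omega^2\eps$, where
$c_0=(1+4\lambda^2(1+C_1))^{-1}$.
\end{lemma}

\begin{proof}
We may assume $m\ge\max\{s,M\}$. For $t\le s$,
Assumption~\ref{as:product}c gives $\EE\norm{v_t}_1^2\le3L^{2t}\le3M$.
Since $A$ is a contraction on the complement of $u_1$,
Assumptions~\ref{as:product}a and \ref{as:product}b give
\[
  \EE\norm{v_t^\perp}_2^2\le1+\frac6m\sum_{j=1}^{t}L^{2j}\le C .
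\]
By Markov's inequality, for a suitable $C_1$ each of the first two
bounds in \eqref{eq:trial} fails with probability at most $1/30$.

The sequence $b_t=\lambda_1^{-t}u_1^\top v_t$ is a martingale with
$\gamma\le\abs{b_0}\le1$. By Assumption~\ref{as:product}d,
\[
  \var b_{t+1}-\var b_t
  \le\frac{2L^2}{m}\bigl(\EE b_t^2+\EE\norm{v_t^\perp}_2^2\bigr)
  \le\frac Cm(1+\var b_t).
\]
Hence $\var b_s\le(1+C/m)^s-1=O(s/m)$. Since $M\ge\gamma^{-2}$, this is
at most $\gamma^2/120$ for large $C_0$. By Chebyshev's inequality,
$\abs{b_s}\ge\gamma/2$ except with probability $1/30$. The third bound
follows from $\lambda^{2s+2}\ge M^{1/a}$.

Finally, $\gamma^2\eps\ge M^{-2/a}$, so \eqref{eq:trial} implies
$M^{-1/a}\le4\lambda^2\omega^2\eps$. Also
$M^{-1/2}\le\min\{\eps,M^{-1/a}\}$. Therefore
$\tau\le(1+C_1)M^{-1/a}+\omega^2\eps\le\omega^2\eps/c_0$.
\end{proof}

\begin{lemma}\label{lem:test}
Let $C_2=4L^2C_1/c_0$ and let $C_0$ be large enough. Fix $w$ satisfying
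\eqref{eq:trial} and $\sigma\in[\lambda,L]$. With probability at least
$9/10$, the test answers ``no'' if $\lambda_1\le\sigma$ and ``yes'' if
$\lambda_1\ge\sigma+\eps$.
\end{lemma}

\begin{proof}
The choice of $T$ gives $C_2M^{1/a}\le\sigma^{2T}\le L^2C_2M^{1/a}$.
Since $L\le\sigma^a$,
\begin{equation}\label{eq:T}
  L^{2T}\le CM,\qquad T\le C\log M .
\end{equation}
In particular $m\ge2L^{2T}$ for large $C_0$, so
Assumption~\ref{as:inner} applies. Put
\[
  \Delta=\lambda_1^2-\sigma^2,\qquad
  \Lambda=(\lambda_1/\sigma)^{2T},\qquad
  \Lambda_+=\max\{1,\Lambda\},\qquad S=\omega^2\Delta\Lambda .
\]
We have $\abs\Delta\le L^2$. Expanding the left side of
\eqref{eq:telescope} in eigenvectors gives
\begin{equation}\label{eq:bias}
  0\le S-\Phi\le L^2\sigma^{-2T}\norm{w^\perp}_2^2\le c_0\tau/4 .
\end{equation}

We first bound the error caused by sampling the residual. Write
$\hat r=r+\xi$ and $\hat r'=r+\xi'$. By Assumption~\ref{as:product} and
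\eqref{eq:trial},
\begin{equation}\label{eq:xi}
  \EE\norm{\xi}_2^2\le C,\qquad
  \EE(f^\top\xi)^2\le C\norm{f}_2^2\norm{w}_2^2/m ,
\end{equation}
and the same holds for $\xi'$. Now
\[
  (A^k\hat r)^\top(A^k\hat r')-\norm{A^kr}_2^2
  =(A^{2k}r)^\top\xi+(A^{2k}\hat r)^\top\xi' .
\]
The vectors $\hat r$ and $\xi'$ are independent, and
$\norm{r}_2^2\le\EE\norm{\hat r}_2^2\le C(1+\norm{w}_2^2)$. By
\eqref{eq:xi}, the right side has mean absolute value at most
$C\lambda_1^{2k}(1+\norm{w}_2^2)/\sqrt m$. Similarly
$\EE\abs{w^\top\xi}\le C\norm{w}_2^2/\sqrt m$. Since $a\ge2$, we have
$1+\norm{w}_2^2\le\sqrt M\,\tau$. So the total contribution of these
errors to $\hat\Phi-\Phi$ has mean absolute value at most
\begin{equation}\label{eq:error1}
  CT\sqrt{M/m}\;\tau\Lambda_+ .
\end{equation}

Next we bound the errors of the inner products. Take $\eta=1/(100T)$.
Conditionally on $\hat r$ and $\hat r'$, the bound \eqref{eq:inner} holds
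for all $k<T$, except with probability $1/50$. When it holds, these
errors contribute at most
\begin{equation}\label{eq:error2}
  \frac{CT^2}{\sqrt m}\sum_{k=0}^{T-1}\sigma^{-2k}L^kG_k,\qquad
  G_k=\norm{\hat r}_2^2+\norm{\hat r'}_2^2
      +\norm{A^k\hat r}_2^2+\norm{A^k\hat r'}_2^2 .
\end{equation}
We have $\norm{r^\perp}_2\le C$ and $(u_1^\top r)^2=\omega^2\Delta^2$.
Hence \eqref{eq:xi} gives
\[
  \EE G_k\le C\bigl(1+\lambda_1^{2k}\omega^2\Delta^2
  +\lambda_1^{2k}\norm{w}_2^2/m\bigr).
\]
After multiplication by $\sigma^{-2k}L^k$, each of the three terms is a
geometric sequence in $k$. Each is therefore bounded by its value at
$k=0$ or $k=T$. Using \eqref{eq:T},
\begin{align*}
  \sigma^{-2k}L^k
    &\le C\max\{1,M^{1/2-1/a}\}\le C\sqrt M\,\tau,\\
  (\lambda_1/\sigma)^{2k}L^k\omega^2\Delta^2
    &\le C\max\{\omega^2,\sqrt M\abs S\}\le C\sqrt M(\tau+\abs S),\\
  (\lambda_1/\sigma)^{2k}L^k\norm{w}_2^2/m
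    &\le C\sqrt M\,\tau\Lambda_+ .
\end{align*}
Thus \eqref{eq:error2} has mean at most
$CT^3\sqrt{M/m}\,(\tau\Lambda_++\abs S)$. Moreover
$T^3\sqrt{M/m}\le C/\sqrt{C_0}$. Add \eqref{eq:error1} and apply Markov's
inequality at level $1/20$. For large $C_0$ we obtain, with probability
at least $9/10$,
\begin{equation}\label{eq:total}
  \abs{\hat\Phi-\Phi}\le\tfrac18\bigl(c_0\tau\Lambda_++\abs S\bigr).
\end{equation}

If $\lambda_1\le\sigma$, then $S\le0$ and $\Lambda_+=1$. So
\eqref{eq:bias} and \eqref{eq:total} give $\hat\Phi\le c_0\tau/8$. If
$\lambda_1\ge\sigma+\eps$, then $\Delta\ge2\eps$ and
$\Lambda=\Lambda_+$, so $S\ge2c_0\tau\Lambda_+$ by
Lemma~\ref{lem:trial}. In this case
$\hat\Phi\ge S(1-\frac18-\frac1{16}-\frac18)>S/2\ge c_0\tau$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Condition on a vector $w$ satisfying \eqref{eq:trial}. There are
$O(\log M)$ bisection steps. By Hoeffding's inequality and a union
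bound, for large $C_0$ all majority votes obey the conclusion of
Lemma~\ref{lem:test}, except with probability $1/10$. A ``yes'' at
$\sigma$ then implies $\lambda_1>\sigma$, and a ``no'' implies
$\lambda_1<\sigma+\eps$. So the current interval $[\sigma_-,\sigma_+]$
always satisfies $\sigma_-\le\lambda_1\le\sigma_++\eps$. The last
interval has length at most $\eps$, which gives
$\abs{\hat\lambda-\lambda_1}\le\eps$. The total failure probability is at
most $1/5$.

Step~1 uses at most $sm$ spawns. A call to the rule for $A^k$ uses at
most $k$ spawns, so one test uses $O(T^2m)$. There are $O(\log^2M)$
tests. The count follows from \eqref{eq:parameters} and \eqref{eq:T}.
\end{proof}

\section{Algorithms}\label{sec:algorithms}

We now construct the two subroutines. We then improve the exponent by
applying Theorem~\ref{thm:main} to a function of $A$.

\subsection{Spawning with mixed sampling}

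\subsubsection{Algorithm description}
In FCIQMC the number of spawns from location $j$ is proportional to
$\abs{v_j}$. We distribute half of the spawns in this way, and the other
half in proportion to $v_j^2$. Such mixtures are also used in entrywise
matrix sparsification \cite{KD}.

\begin{algo}[Inexact product]\label{alg:product}
If $v=0$, return $0$. Otherwise draw $j_1,\dots,j_m$ independently from
$\pi$ and return $F_m(B,v)$, where
\[
  \pi_j=\frac{\abs{v_j}}{2\norm{v}_1}+\frac{v_j^2}{2\norm{v}_2^2},
  \qquad
  F_m(B,v)=\frac\beta m\sum_{l=1}^m\frac{v_{j_l}}{\pi_{j_l}}Y(j_l).
\]
\end{algo}

Summing the children that land on the same location is the annihilation
step.

\subsubsection{Convergence analysis}

\begin{prop}
Algorithm~\ref{alg:product} satisfies Assumption~\ref{as:product}.
\end{prop}

\begin{proof}
The summands are independent, and a) follows from \eqref{eq:rule}. On
the support of $v$,
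\[
  v_j^2/\pi_j\le2\min\{\abs{v_j}\norm{v}_1,\ \norm{v}_2^2\}.
\]
The first bound gives $\sum_jv_j^2/\pi_j\le2\norm{v}_1^2$, which proves
b). It also shows that $\abs{v_{j_l}}/\pi_{j_l}$, whose mean is
$\norm{v}_1$, has variance at most $\norm{v}_1^2$. The triangle
inequality then gives c). The second bound gives
\[
  \EE(f^\top\xi)^2
  \le\frac{\beta^2}{m}\sum_{j:\,v_j\ne0}\frac{v_j^2}{\pi_j}\sum_iP_{ij}f_i^2
  \le\frac{2\beta^2\norm{v}_2^2}{m}\sum_if_i^2\sum_jP_{ij}.
\]
This proves d), because the rows of $P$ sum to at most $1$.
\end{proof}

\subsection{Inner products by batch doubling}

\subsubsection{Algorithm description}
We wish to estimate $\sum_z(Bx)_z(By)_z$. Put
\[
  \rho=\norm{x}_2^2+\norm{y}_2^2,\qquad G=\norm{Bx}_2^2+\norm{By}_2^2 ,
\]
and assume $\rho>0$, since otherwise the answer is $0$. A \emph{sample at
$z$} is the vector $(x^\top Y(z),y^\top Y(z))\in\mathbb{R}^2$ obtained
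from one call to the rule. Its mean is $((Bx)_z,(By)_z)/\beta$.

Resolving the cancellation at one location can take $\beta^2$ samples,
and the sum may be carried by a fraction $\beta^{-2}$ of the locations
that we reach. To avoid paying both factors, we double the number of
samples at $z$ in stages, and abandon $z$ at random when the samples
cancel. For a batch $X=(X_1,\dots,X_n)$ of vectors in $\mathbb{R}^2$,
define
\[
  W(X)=\frac1{n^2}\Bigl(\Bigl\lvert\sum_lX_l\Bigr\rvert^2
        +\sum_l\abs{X_l}^2\Bigr),
  \qquad
  U(X)=\frac1{n(n-1)}\sum_{l\ne l'}X_l^{(1)}X_{l'}^{(2)}\quad(n\ge2),
\]
where superscripts denote coordinates. If $(X,X')$ is the concatenation
of two batches of equal size, then
\begin{equation}\label{eq:W}
  2W(X,X')\le W(X)+W(X'),\qquad \abs{U(X)}\le W(X).
\end{equation}
The first inequality follows from
$\abs{p+q}^2\le2\abs p^2+2\abs q^2$. For the second, write the sum in $U$
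as $(\sum_lX_l^{(1)})(\sum_lX_l^{(2)})-\sum_lX_l^{(1)}X_l^{(2)}$. Its
absolute value is at most $n^2W/2\le n(n-1)W$.

\begin{algo}[Batch doubling]\label{alg:doubling}
Let $n_*$ be the least power of two with $n_*\ge\max\{2,\beta^2\}$. One
\emph{trial} produces a number $Z$ as follows.
\begin{enumerate}[1.]
\item Draw $i$ with probability $(x_i^2+y_i^2)/\rho$ and call $Y(i)$. If
$Y(i)=0$, return $Z=0$. If $Y(i)=\varsigma e_z$ with $\varsigma=\pm1$, let
the batch $X$ consist of the single vector $\varsigma(x_i,y_i)$.
\item While $X$ has size $n<n_*$, draw a batch $X'$ of $n$ new samples at
$z$. With probability $2W(X,X')/(W(X)+W(X'))$ replace $X$ by $(X,X')$.
Otherwise return $Z=0$.
\item Return $Z=2\rho\beta^2U(X)/W(X)$.
\end{enumerate}
Run complete independent trials until at least $m$ calls have been made.
Let $Z_m(B,x,y)$ be the average of their outputs.
\end{algo}

Cancelling signs within blocks of samples goes back to multilevel
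blocking \cite{MEW}. The acceptance step resembles the treatment of a
Hadamard gate in gate-by-gate sampling \cite{BGL}. The exchange argument
below is of the kind used for multiple-try Metropolis \cite{LLW}.

\subsubsection{Convergence analysis}
The law of a surviving batch can be computed exactly. Let $\EE_z$ denote
expectation over independent samples at $z$. Let $\mathcal{A}_n$ be the
event that a trial reaches a batch of size $n$.

\begin{lemma}\label{lem:law}
Let $n\le n_*$ be a power of two. Let $f(z,X)$ be invariant under
permutations of the $n$ entries of $X$. Then
\begin{equation}\label{eq:law}
  \EE\bigl[\mathbf{1}_{\mathcal{A}_n}f(z,X)\bigr]
  =\frac1{2\rho}\sum_z\EE_z\bigl[W(X)f(z,X)\bigr],
\end{equation}
where on the left $X$ is the trial's batch of size $n$.
\end{lemma}

\begin{proof}
By \eqref{eq:rule},
\[
  \PP(Y(i)=\varsigma e_z)=\tfrac12(P_{zi}+\varsigma B_{zi}/\beta)
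  =\PP(Y(z)=\varsigma e_i).
\]
For $n=1$ the left side of \eqref{eq:law} therefore equals
$\rho^{-1}\sum_z\EE_z[\abs{X_1}^2f(z,X_1)]$. This is the right side, since
$W(X_1)=2\abs{X_1}^2$.

Assume \eqref{eq:law} for $n$, and let $f$ be symmetric in $2n$ entries.
The acceptance probability times $f$, averaged over $X'$, is symmetric in
the entries of $X$. With the convention $0/0=0$, we get
\[
  \EE[\mathbf{1}_{\mathcal{A}_{2n}}f]
  =\frac1{2\rho}\sum_z\EE_z\Bigl[
   \frac{2W(X)}{W(X)+W(X')}\,W(X,X')\,f(z,X,X')\Bigr].
\]
Under $\EE_z$ the batches $X$ and $X'$ are exchangeable, and the last two
factors do not change when they are swapped. Averaging over the swap
replaces the fraction by $1$ wherever $W(X,X')\neq0$.
\end{proof}

\begin{prop}
Algorithm~\ref{alg:doubling} satisfies Assumption~\ref{as:inner}.
\end{prop}

\begin{proof}
By \eqref{eq:W}, $U$ vanishes wherever $W$ does. So Lemma~\ref{lem:law}
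gives
\[
  \EE Z=\beta^2\sum_z\EE_zU=\sum_z(Bx)_z(By)_z .
\]
For a batch of size $n$ we have
$\EE_zW\le\abs{\EE_zX_1}^2+\frac2n\EE_z\abs{X_1}^2$. Moreover,
\[
  \sum_z\abs{\EE_zX_1}^2=\frac G{\beta^2},\qquad
  \sum_z\EE_z\abs{X_1}^2=\sum_{i,z}P_{iz}(x_i^2+y_i^2)\le\rho .
\]
Taking $f=1$ in \eqref{eq:law} yields
\begin{equation}\label{eq:survival}
  \PP(\mathcal{A}_n)\le\frac{G}{2\rho\beta^2}+\frac1n .
\end{equation}
Let $\kappa$ be the expected number of calls in one trial. We have
$\abs Z\le2\rho\beta^2$ and $\beta^2\le n_*\le2\beta^2$. So
\eqref{eq:survival} gives
\begin{align*}
  \EE Z^2&\le4\rho^2\beta^4\,\PP(\mathcal{A}_{n_*})\le4\beta^2\rho(\rho+G),\\
  \kappa&=1+\sum_{n=1,2,4,\dots,n_*/2}n\,\PP(\mathcal{A}_n)
  \le1+\log_2n_*+\frac G\rho\le2(1+\log_2\beta)\frac{\rho+G}{\rho}.
\end{align*}

Each trial makes between $1$ and $n_*\le m$ calls. Hence at most $2m$
calls are made in total, and the number $R$ of trials is a bounded
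stopping time. Let $Z^{(1)},Z^{(2)},\dots$ be the outputs of the trials.
Wald's identities give $\EE R\le2m/\kappa$ and
\[
  \EE\Bigl(\sum_{l\le R}(Z^{(l)}-\EE Z)\Bigr)^2\le\frac{2m}{\kappa}\EE Z^2 .
\]
If $R\le\eta m/\kappa$, then the first $\lfloor\eta m/\kappa\rfloor$
trials make at least $m$ calls. By Markov's inequality this has
probability at most $\eta$. Together with Chebyshev's inequality, this
shows that with probability at least $1-2\eta$,
\[
  \abs{Z_m(B,x,y)-\EE Z}
  \le\frac{\kappa}{\eta m}\sqrt{\frac{2m\,\EE Z^2}{\kappa\eta}}
  \le4\beta(\rho+G)\sqrt{\frac{1+\log_2\beta}{\eta^3m}} .\qedhere
\]
\end{proof}

\subsection{Acceleration by a rational filter}

\subsubsection{Algorithm description}
Let $f(z)=\sum_tf_tz^t$ have real coefficients and be analytic in a
neighborhood of $\abs z\le L$. Put $L_f=\sum_t\abs{f_t}L^t$. Choose $t$
with probability $\abs{f_t}L^t/L_f$, call the rule for $A^t$, and
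multiply the result by $\sgn f_t$. This is a spawning rule of weight
$L_f$ for $f(A)$. The expected number of spawns per call is bounded in
terms of $f$ and $L$. We run Algorithm~\ref{alg:main} on $f(A)$.

Chebyshev filters have been used in FCIQMC \cite{ZFT}. Here $f$ should be
small on $[-\mu,\mu]$ relative to its size on the circle $\abs z=L$. This
is a classical problem of Zolotarev type, solved by Blaschke products
whose zeros follow the Green equilibrium measure; see \cite{ST}. It leads
to the first of the two exponents
\begin{equation}\label{eq:alphapm}
  \alpha_+=\frac{K(L)}{K(\lambda)},\quad
  K(x)=\int_\mu^x\frac{dt}{\sqrt{(t^2-\mu^2)(L^4-\mu^2t^2)}},
  \qquad
  \alpha_-=\frac{\arccosh(L/\mu)}{\arccosh(\lambda/\mu)} .
\end{equation}

\subsubsection{Convergence analysis}

\begin{theorem}\label{thm:filter}
Let Assumption~\ref{as:matrix} hold, and let $\eps\in(0,1)$ and
$\zeta>0$. Then $\lambda_1$ can be computed to within $\eps\mu$, with
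probability at least $2/3$, using an expected number of spawns at most
\[
  C(\gamma\eps)^{-\zeta}
  \bigl((\gamma^2\eps)^{-\max\{1,\alpha_+/2\}}+\eps^{-2}\bigr),
\]
where $C$ depends only on $L/\mu$, $\lambda/\mu$ and $\zeta$.
\end{theorem}

\begin{proof}
Recall that $\mu=1$. On the disc $\abs z\le L$ slit along $[-1,1]$, define
\[
  h(z)=\frac1{K(L)}\operatorname{Re}\int_1^z
  \frac{dt}{\sqrt{(t^2-1)(L^4-t^2)}},
\]
with the root positive on $(1,L]$. The differential is purely imaginary
along the slit. It is also purely imaginary along the circle, where
$(t^2-1)(L^4-t^2)=t^2\abs{t^2-1}^2$. So $h$ is single valued and harmonic.
It equals $0$ on the slit and $1$ on the circle, and
$h(\lambda)=1/\alpha_+$. Green's formula gives
\begin{equation}\label{eq:green}
  1-h(z)=\int_{-1}^1g(z,t)\,d\nu(t),\qquad
  g(z,t)=-\log\Bigl\lvert\frac{L(z-t)}{L^2-tz}\Bigr\rvert\ge0,
\end{equation}
where $d\nu$ is a positive multiple of $((1-t^2)(L^4-t^2))^{-1/2}dt$.

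Divide $[-1,1]$ into $n$ intervals of equal $\nu$-mass $\nu_n$, with
endpoints $t_0<\dots<t_n$. Set
\[
  b(z)=\prod_{j=0}^n\frac{L(z-t_j)}{L^2-t_jz},\qquad
  b_*=\max_{[-1,1]}\abs b .
\]
Fix $x\in[-1,1]$ and an interval that contains it. The function $g(x,t)$
decreases as $t$ moves away from $x$. On each of the other intervals it is
therefore bounded by its value at the endpoint nearer to $x$, and these
endpoints are distinct. By the Cauchy--Schwarz inequality, the interval
containing $x$ contributes at most
$\nu_n^{1/2}\sup_x\norm{g(x,\cdot)}_{L^2(\nu)}=o(1)$ to
\eqref{eq:green} as $n\to\infty$. At $z=\lambda$ the integrand is
continuous, so its Riemann sums converge. Thus
\[
  \nu_n\log(1/b_*)\ge1-o(1),\qquad
  \nu_n\log(1/b(\lambda))\to1-1/\alpha_+ .
\]
Given $\zeta'>0$, we may therefore fix $n$ such that $b_*<b(\lambda)<1$
and
\[
  \frac{\log(1/b_*)}{\log(b(\lambda)/b_*)}<\alpha_++\zeta' .
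\]

Take $f=b^k$. We have $L_f\ge f(L)=1$ and $\abs b=1$ on $\abs z=L$.
Cauchy's estimate on slightly larger circles shows that $L_f^{1/k}\to1$
as $k\to\infty$. On $[\lambda,L]$ every factor of $b$ is positive and has
positive derivative, so the same holds for $f$. Hence $f(A)$ satisfies
Assumption~\ref{as:matrix} with parameters $b_*^k<b(\lambda)^k<L_f$ and
the same $\gamma$. For a large fixed $k$, its exponent \eqref{eq:alpha} is
less than $\alpha_++\zeta'$.

Apply Theorem~\ref{thm:main} to $f(A)$, with $\eps$ replaced by a small
constant multiple of $\eps$. Project the result onto $[f(\lambda),f(L)]$
and apply $f^{-1}$, which is Lipschitz there. For small $\zeta'$, the
factor $C(\gamma\eps)^{-\zeta}$ absorbs both $\zeta'$ and the logarithms.
\end{proof}

\section{Lower bounds}\label{sec:lower}

In this section an algorithm is given $N,\mu,\lambda,L,\gamma,\eps$. It
may call the standard rule of weight $L$ at any index, adaptively, and
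may do any other computation for free. It has no other access to $A$. In
particular, it does not see the magnitudes of the entries. We write
$\theta(u_1,x)$ for the angle between $u_1$ and $x$.

\begin{theorem}\label{thm:lower}
For all $0<\mu<\lambda<L$ and $\zeta>0$ there is $c>0$ such that the
following hold for all $\gamma,\eps\in(0,c)$.
\begin{enumerate}[a)]
\item Suppose that an algorithm computes $\lambda_1$ to within $\eps\mu$,
with probability at least $2/3$, for every matrix satisfying
Assumption~\ref{as:matrix}. Then on some such matrix its expected number
of spawns is at least
$c\bigl((\gamma^2\eps)^{-\alpha_-/2+\zeta}+\eps^{-2}\bigr)$.
\item For some matrix satisfying Assumption~\ref{as:matrix}, every
$x\ne0$ with $\sin^2\theta(u_1,x)\le\eps$ has at least
$c(\gamma^2\eps)^{-\alpha_-+\zeta}$ nonzero entries.
\end{enumerate}
\end{theorem}

We construct two matrices that differ in the sign of one large, distant
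block. After a random change of signs of the basis vectors, this sign can
be detected only by closing a cycle. The birthday argument follows the
pattern of the lower bounds for bipartiteness testing \cite{GR} and for
glued trees \cite{CCDFGS}.

\subsection{Construction of the matrices}

Let $\mu=1$. Choose
\[
  \arccosh\lambda<t_*<t_1<t_2<\arccosh L
  \qquad\text{with}\qquad t_2/t_1\ge\alpha_--\zeta,
\]
and put $v=\sinh t_*$. Constants in this section depend only on these
numbers and on $\lambda,L,\zeta$. For large integers $p,p'$ let $d=p+p'$.
Let $J^\pm$ be the symmetric tridiagonal matrix, indexed by $0,\dots,d$,
whose nonzero entries are
\[
  J^\pm_{k,k+1}=J^\pm_{k+1,k}=\tfrac12,\qquad J^\pm_{pp}=v,\qquad
  J^\pm_{dd}=\pm\tfrac12 .
\]
Let $\lambda^\pm$ be its largest eigenvalue and $\psi^\pm$ a
corresponding unit eigenvector.

\begin{lemma}\label{lem:jacobi}
There is $c_1>0$ such that, for all large $p$ and $p'$, we have
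$\lambda^\pm>\lambda$, all other eigenvalues of $J^\pm$ lie in $(-1,1)$,
and
\[
  \abs{\psi_0^\pm}\ge c_1e^{-pt_1},\qquad
  \lambda^+-\lambda^-\ge(\psi_d^-)^2\ge c_1e^{-2p't_1}.
\]
\end{lemma}

\begin{proof}
Without the entry $v$, the matrix is irreducible and its absolute row
sums are at most $1$, with strict inequality in row $0$. So its norm is
less than $1$. By interlacing, all eigenvalues of $J^\pm$ except the
largest lie in $(-1,1)$. The Rayleigh quotient of
$(e^{-t_*\abs{k-p}})_k$ tends to $e^{-t_*}+v=\cosh t_*$ as
$p,p'\to\infty$. Hence $\lambda^\pm>\lambda$. Also
$\lambda^\pm\le1+v(\psi_p^\pm)^2$, so $(\psi_p^\pm)^2\ge(\lambda-1)/v$.

Write $\lambda^\pm=\cosh t$ with $t>\arccosh\lambda$. For $k\le p$ the
eigenvector is proportional to $\sinh((k+1)t)$. For $k\ge p$ it is
proportional to $\chi((d+\frac12-k)t)$, where $\chi=\cosh$ for $J^+$ and
$\chi=\sinh$ for $J^-$. Row $p$ of the eigenvalue equation now reads
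$\cosh t=v+e^{-t}+o(1)$. So $t\to t_*$, and $t\le t_1$ for large $p,p'$.
The same formulas give
\[
  \psi_0^\pm/\psi_p^\pm\ge(1-e^{-2t})e^{-pt},\qquad
  \psi_d^-/\psi_p^-\ge(1-e^{-t})e^{-p't}.
\]
Finally, $\lambda^+\ge(\psi^-)^\top J^+\psi^-=\lambda^-+(\psi_d^-)^2$.
\end{proof}

We now replace each index $k$ by a set $V_k$ of $n_k$ locations. Put
$c_2=1-v/\sinh t_2\in(0,1)$ and
\[
  \phi_k=e^{kt_2}\quad(k\le p),\qquad
  \phi_{p+j}=e^{pt_2}\bigl(c_2e^{jt_2}+(1-c_2)e^{-jt_2}\bigr)\quad(j\ge0).
\]
Then $\phi_k\ge c_2e^{kt_2}$ and
$\sum_l\abs{J^\pm_{kl}}\phi_l\le\phi_k\cosh t_2$. Indeed, the latter is an
equality for $0<k<d$ and is clear for $k=0$. For $k=d$ it holds because
$\phi_{d-1}\le\phi_d$ when $p'$ is large. Let
$n_k=\lceil n_0\phi_k^2\rceil$ for a constant integer $n_0$. Since
$\cosh t_2<L$, we can choose $n_0$ so large that
\[
  s_k:=\sum_l\abs{J^\pm_{kl}}\sqrt{n_l/n_k}\le L\qquad(0\le k\le d).
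\]
For $x\in V_k$ and $y\in V_l$, set $A^\pm_{xy}=J^\pm_{kl}/\sqrt{n_kn_l}$.
This matrix is orthogonally equivalent to $J^\pm\oplus0$. Its leading
eigenvector equals $\psi_k^\pm/\sqrt{n_k}$ on $V_k$, and its columns in
$V_k$ have $1$-norm $s_k$. The initial location $1$ is a point of $V_0$.

Take the largest $p$ and $p'$ with $c_1e^{-pt_1}\ge2\gamma\sqrt{n_0}$ and
$c_1e^{-2p't_1}\ge3\eps$. They are large when $\gamma$ and $\eps$ are
small. For some constant $c_3>0$,
\begin{equation}\label{eq:nd}
  n_d\ge c_2^2e^{2dt_2}\ge c_3(\gamma^2\eps)^{-\alpha_-+\zeta},\qquad
  d=O\bigl(\log(1/(\gamma^2\eps))\bigr).
\end{equation}

A failed spawn could reveal the set $V_k$ that it came from. To prevent
this, we add a reservoir $V_R$ of $n_R$ locations, where $n_R$ is a large
power of two. Let $\mathsf{H}$ be a symmetric Hadamard matrix of that
order, and put $D=\sum_kn_k(L-s_k)$. Set
\[
  A^\pm_{xy}=A^\pm_{yx}=\frac{L-s_k}{n_R}\quad(x\in V_k,\ y\in V_R),\qquad
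  A^\pm_{xy}=\frac{L-D/n_R}{n_R}\,\mathsf{H}_{xy}\quad(x,y\in V_R).
\]
Now every column has $1$-norm exactly $L$. With everything else fixed, the
added entries form a matrix of $2$-norm $O(n_R^{-1/2})$. We take
$n_R\ge n_d$ so large that, by Lemma~\ref{lem:jacobi} and perturbation of
an isolated eigenvalue, the following hold:
\begin{enumerate}[(P1)]
\item both $A^+$ and $A^-$ satisfy Assumption~\ref{as:matrix};
\item their leading eigenvalues differ by more than $2\eps$;
\item the leading unit eigenvector of $A^-$ has squared norm greater than
$\eps$ on every subset of $V_d$ of size at least $n_d/2$.
\end{enumerate}

\subsection{Indistinguishability}

The matrix $P=\abs{A^\pm}/L$ is the same for both signs. It is symmetric
and stochastic. It is constant on the blocks of the partition
$V_0,\dots,V_d,V_R$, so its rank is at most $d+2$. Hence
\begin{equation}\label{eq:trace}
  \tr P^t\le d+2\qquad(t\ge1).
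\end{equation}
Replace $A^\pm_{xy}$ by $\varsigma_x\varsigma_yA^\pm_{xy}$, where the
$\varsigma_x$ are independent uniform signs. Then relabel all locations
other than $1$ by a uniform random permutation. These operations preserve
(P1) and (P2).

\begin{lemma}\label{lem:birthday}
Suppose that an algorithm makes at most $q$ spawns. Then the laws of its
output on the two random matrices are at total variation distance at most
$6q^2(d+2)/n_d$.
\end{lemma}

\begin{proof}
We may assume $q\ge1$ and $2q+1\le n_d$. We compare both experiments with
an ideal one that does not involve the sign $\pm$. It keeps a list of
nodes. Each node has a location, which is hidden, and a label, which the
algorithm sees. Each node is either \emph{near} or \emph{far}. Initially
there is one near node, with location and label $1$. A call at an unused
label first creates a far node with that label and a uniformly random
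location.

A call at a node with location $x$ draws $y$ with probability $P_{yx}$.
There are two cases.
\begin{itemize}
\item Suppose that the node is near and $y\notin V_d\cup V_R$. If there is
no near node at $y$, one is created with a uniform unused label. The
answer is the label of the near node at $y$, with the sign
$\varsigma_x\varsigma_y$.
\item Otherwise a new far node is created at $y$, even if $y$ is already
occupied. It receives a uniform unused label. The answer is this label,
with an independent uniform sign.
\end{itemize}
Say that a \emph{collision} occurs if a far node has the same location as
some other node.

In the real experiments, reveal the label and the sign $\varsigma_y$ of a
location only when it is first reached. A new location then gives a
uniform unused label and a uniform sign. An unused label belongs to a
uniform undiscovered location. All entries of $A^\pm$ between locations
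outside $V_d\cup V_R$ are nonnegative before the change of signs. So each
real experiment can be coupled with the ideal one so that they agree
until the first collision. It suffices to show that a collision has
probability at most $3q^2(d+2)/n_d$ in the ideal experiment.

The far nodes form a forest, in which a node is joined to the far node
that spawned it. The answers never depend on the locations of far nodes.
Condition on all calls and answers, on the near nodes and their
locations, and on the forest. For each root spawned by a near node,
condition also on whether it lies in $V_d$ or in $V_R$. Since $P$ is
constant on blocks, the roots are then independent and uniform on sets of
size at least $n_d$. Along each tree, the locations evolve by independent
steps of $P$. As $P$ is doubly stochastic, every far node is at any given
location with probability at most $1/n_d$.

A far node therefore meets a given near node, or a given node of another
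tree, with probability at most $1/n_d$. Now take two distinct nodes of the
same tree, at distances $j$ and $j'$ from their last common ancestor. By
the symmetry of $P$ and \eqref{eq:trace}, they meet with probability at
most
\[
  \frac1{n_d}\sum_{x,y}(P^j)_{yx}(P^{j'})_{yx}
  =\frac{\tr P^{j+j'}}{n_d}\le\frac{d+2}{n_d}.
\]
There are at most $2q+1$ nodes, and hence at most $3q^2$ pairs. A union
bound completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Part b) follows from (P3) and \eqref{eq:nd}, because
$\sin^2\theta(u_1,x)$ is at least the squared norm of $u_1$ outside the
support of $x$.

For a), let $\bar q$ be the supremum of the expected number of spawns. We
may assume it is finite. Stop the algorithm if it tries to exceed
$q=20\bar q$ spawns. It still succeeds with probability at least
$2/3-1/20$. By (P2), the two output laws in Lemma~\ref{lem:birthday} are
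at distance at least $7/30$. So $\bar q$ is at least a constant times
$\sqrt{n_d/(d+2)}$. By \eqref{eq:nd}, this gives the first term.

For the second term, consider the $1\times1$ matrices $(\lambda)$ and
$(\lambda+3\eps)$. A spawn is then a coin toss with success probability
$\lambda/L$ or $(\lambda+3\eps)/L$. The relative entropy of the two coins
is $O(\eps^2)$. By Pinsker's inequality, $q$ is at least a constant times
$\eps^{-2}$.
\end{proof}

\subsection{Comparison of the exponents}

\begin{prop}\label{prop:compare}
Let $y=\mu/\sqrt{L^2+\mu^2}$. Then $\alpha_-\le\alpha_+\le\alpha$ and
\[
  \frac{\alpha_+}{\alpha_-}\le\frac{\arcsin y}{y}
  \le\frac{\pi}{2\sqrt2}<1.111 .
\]
\end{prop}

\begin{proof}
Let $\mu=1$ and $\Theta=\arccosh L$. By the maximum principle on
$1<\abs z<L$, the function $h$ from the proof of Theorem~\ref{thm:filter}
satisfies $h(z)\ge\log\abs z/\log L$. At $z=\lambda$ this gives
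$\alpha_+\le\alpha$. The substitution $t=\cosh u$ shows that $K(x)$ is
proportional to
\[
  \int_0^{\arccosh x}
  \Bigl(1-y^2\frac{\sinh^2u}{\sinh^2\Theta}\Bigr)^{-1/2}du .
\]
So $\alpha_+/\alpha_-$ is the mean of the integrand over $[0,\Theta]$,
divided by its mean over $[0,\arccosh\lambda]$. The integrand is
increasing, so this ratio is at least $1$. The second mean is at least
$1$. Since $\sinh u/\sinh\Theta\le u/\Theta$, the first mean is at most
$\int_0^1(1-y^2r^2)^{-1/2}dr=(\arcsin y)/y$. This increases with $y$, and
$y\le1/\sqrt2$.
\end{proof}

In particular $\alpha_+/\alpha_-=1+O(\mu^2/L^2)$, uniformly in the
spectral gap. Next, fix $\alpha\ge2$, take $\mu=1$ and $L=\lambda^\alpha$,
and let $\lambda\to\infty$. Then $\alpha_-\to\alpha$. By
Theorem~\ref{thm:lower}, the exponent $\alpha/2$ in
Theorem~\ref{thm:main} is therefore the smallest one that depends on
$\alpha$ alone.

For $A=I-\delta H$ with a small time step, it is natural to write
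$L/\mu=1+\delta\ell$ and $\lambda/\mu=1+\delta g$. Here $g$ is the
spectral gap, and $\ell-g$ is the excess growth rate of the $1$-norm. As
$\delta\to0$,
\[
  \alpha\to\frac\ell g,\qquad
  \alpha_+\to\frac{\pi}{4\arcsin\sqrt{g/(2\ell)}},\qquad
  \alpha_-\to\sqrt{\frac\ell g}.
\]
Table~\ref{tb:exponents} lists the limiting exponents. The filter could
also be combined with the analysis of \cite{LW}, so the gain due to the
correction step alone is the factor four between $2\alpha$ and $\alpha/2$.

\begin{table}[h]
\centering
\begin{tabular}{ccccc}
\toprule
$\ell/g$ & projected energy via \cite{LW} & Theorem~\ref{thm:main}
 & Theorem~\ref{thm:filter} & lower bound\\
 & $2\alpha$ & $\alpha/2$ & $\alpha_+/2$ & $\alpha_-/2$\\
\midrule
$16$  & $32$  & $8$   & $2.21$  & $2$\\
$100$ & $200$ & $50$  & $5.55$  & $5$\\
$400$ & $800$ & $200$ & $11.10$ & $10$\\
\bottomrule
\end{tabular}
\medskip
\caption{Exponents of $1/(\gamma^2\eps)$ in the limit $\delta\to0$.}
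\label{tb:exponents}
\end{table}

These are worst-case exponents. The constants in front depend on the
spectral parameters and may be large, and we have not tested the
algorithm on physical Hamiltonians. We also leave open the exact exponent
between $\alpha_-/2$ and $\alpha_+/2$, and whether the lower bound holds
for algorithms that can read the matrix entries.

\end{document}
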